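# Weakly Aggregative Modal Logic: Optimal Locality and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Ding characterized Weakly Aggregative Modal Logic (WAML) of arity $n\ge2$ as the first-order fragment invariant under $wa^n$-bisimulation. They conjectured that the optimal locality bound at quantifier rank $q$ is $\lceil(2^q-1)/n\rceil$. We show that the smaller bound $2^{q-n+1}-1$ suffices for $q\ge n$. For $q>n$ and $k\ge1$ propositional letters, it is optimal exactly when $2^k\ge n$. With fewer letters there is a sharp threshold. For fixed $k$ and large $n$, there is a critical rank $c=\frac12 n\log^*n+O(n)$ such that the optimal bound is $O(\sqrt n)$ for $q<c$ and exceeds $2^{q-n}$ for $q\ge c+7$. We also show that, for fixed $k$ and modal depth, the standard translation of every depth-minimal formula has optimal quantifier rank up to an additive constant independent of $n$. The results hold over all models and over finite models.

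## 1 Introduction

You are checking the entries for a quiz played by teams of three. Nobody has two professions, and the organizer tells you:

- every team has a historian,
- every team has a chemist,
- every team has a musician.

Later you hear that every team has a left-handed historian. Are all the historians left-handed? They are, since no team has room for a second one. With teams of four, the same information would not be enough. The inference from "some" to "all" works when you can name as many kinds of players as there are seats.

Reading $\Box\varphi$ as "every relevant $n$-tuple has a member satisfying $\varphi$" gives the *Weakly Aggregative Modal Logic* $\mathsf{WAML}^n$ of Schotch and Jennings [12], whose completeness was proved by Apostoli and Brown [1]. The story suggests that $\Box$ can imitate an ordinary box once $n$ incompatible formulas are available. We will see that the cost of expressing such formulas governs the relation between $\mathsf{WAML}^n$ and first-order logic (FOL).

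Liu, Wang and Ding [9] extended the theorems of van Benthem [2] and Rosen [11] to $\mathsf{WAML}^n$. Their locality lemma says that a bisimulation-invariant FOL formula of quantifier rank $q$ depends only on the unraveling of a model up to level $2^q-1$. For basic modal logic this bound, and its optimality, are due to Otto [10]. At the end of Section 3 of [9] it is observed that the bound can be lowered for larger $n$, and the optimal value is conjectured to be $\lceil(2^q-1)/n\rceil$.

The model theory of WAML has been developed further in [8,4]. On the quantitative side, Hodkinson [7] found optimal depth bounds for two hybrid logics, and Hella and Vilander [6] proved a nonelementary gap in formula size between FOL and basic modal logic. We know of no earlier solution to the conjecture.

We study two questions:

- What is the optimal bound in the locality lemma?
- What happens when the propositional letters cannot distinguish $n$ kinds of points?

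With at least $\log_2 n$ letters, the answer to the first question is exactly $2^{q-n+1}-1$ for $q\ge n$. The conjectured value is therefore sufficient but not optimal. With fewer letters, but at least one, the optimal bound first grows like $q/n$ and then becomes exponential within eight steps of quantifier rank. For instance, let $n=100$. With seven letters, the optimal bound at rank $189$ is $2^{90}-1$. With one letter it is $1$, yet at rank $207$ it exceeds $2^{107}$.

Several ingredients come from earlier work. Playing games on disjoint unions and doubling distances with one quantifier are the methods of [10]. Boxing pairwise incompatible formulas is the device behind the counterexamples to interpolation in [9]. The parity construction in Lemma 5 adapts the gadget of Cai, Fürer and Immerman [3].

Section 2 fixes the terminology. Section 3 answers the first question and Section 4 the second. Section 5 lists what remains open.

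## 2 Preliminaries

Throughout, $n\ge2$, and $\Phi$ is a finite set of $k\ge1$ propositional letters. We work either over all models or over finite models. The proofs apply to both readings.

### 2.1 Weakly Aggregative Modal Logic

**Definition 1.** Formulas are given by $\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi$ with $p\in\Phi$, and $\Diamond$ abbreviates $\neg\Box\neg$. An *$n$-model* is a triple $(W,R,V)$ with $R\subseteq W^{n+1}$ and $V:W\to\mathcal P(\Phi)$. The elements of $R$ are called *edges*. If $Rwv_1\dots v_n$, then $(v_1,\dots,v_n)$ is a *successor tuple* of $w$. We put
$$w\models\Box\varphi\quad\text{iff}\quad\text{each successor tuple of $w$ has an entry satisfying $\varphi$.}$$

Our models are pointed, and we call the distinguished point the *root*. FOL has equality, $R$, and a unary predicate for each letter. We write $A\equiv_qA'$ if the roots satisfy the same FOL formulas of quantifier rank at most $q$. Equivalently, Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game in which the roots are pebbled at the start. The relation $\equiv_q$ has finite index, and a class of models is definable with rank $q$ iff it is closed under $\equiv_q$ [5].

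The standard translation sends formulas of modal depth $d$ to FOL formulas of rank $dn$. We use $wa^n$-bisimulation only through the following result.

**Fact** ([9, Theorem 2]). *A FOL formula $\alpha(x)$ is invariant under $wa^n$-bisimulation (over finite models) iff it is equivalent to a $\mathsf{WAML}^n$ formula (over finite models).*

### 2.2 Depth and rank

From now on, "formula" without qualification means a $\mathsf{WAML}^n$ formula, taken up to equivalence.

**Definition 2.** The *depth* $\mathrm{md}(\varphi)$ is the least modal depth of a formula equivalent to $\varphi$. The *rank* $\mathrm{qr}(\varphi)$ is the least quantifier rank of a FOL formula equivalent to $\varphi$. Let
$$\mathcal D_r=\{\varphi:\mathrm{md}(\varphi)\le r\},\qquad \mathcal I_q=\{\varphi:\mathrm{qr}(\varphi)\le q\},\qquad \ell(q)=\max_{\varphi\in\mathcal I_q}\mathrm{md}(\varphi).$$
Both $\mathcal D_r$ and $\mathcal I_q$ are finite Boolean algebras. Their numbers of atoms are denoted by $t_r$ and $N(q)$, respectively.

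By the Fact, $\ell(q)$ is the modal depth needed to express all invariant FOL formulas of rank at most $q$.

Let $\mathcal B$ be a finite Boolean algebra of formulas, with set of atoms $X$. Write $F(\mathcal B)$ for the algebra generated by $\Phi$ and the formulas $\Diamond\beta$ with $\beta\in\mathcal B$. Thus $\mathcal D_{r+1}=F(\mathcal D_r)$. A tuple *shows* the set of atoms true at its entries. The *profile* of a point $w$ is
$$\{S\subseteq X: w\models\Diamond\textstyle\bigvee S\}.$$
This is the upward closure of the family of sets shown by the successor tuples of $w$. Two points agree on $F(\mathcal B)$ iff they have the same valuation and profile.

Every finite list of $n$-tuples of atoms is realized by a *fan*. Take a separate model for each entry of each tuple, and add a fresh root, with any valuation, whose successor tuples consist of the roots of these models. In particular, if $|X|\le n$, every upward closed family of nonempty subsets of $X$ is a profile. Let $\mathrm{Ded}(t)$ be the number of upward closed families of subsets of a $t$-element set. Then
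$$t_0=2^k,\qquad t_{r+1}\le2^k(\mathrm{Ded}(t_r)-1),\quad\text{with equality if }t_r\le n.\tag{1}$$

A *tree* is a finite model obtained from its root by repeatedly giving an existing point a successor tuple of $n$ distinct fresh points. The root has level $0$, and $T|_l$ is the part of $T$ up to level $l$. By induction using fans, every atom of $\mathcal D_r$ holds in some tree. Hence formulas that agree on trees are equivalent.

*Remark 1.* Obtain $\varphi^{[l]}$ from $\varphi$ by replacing with $\top$ each subformula $\Box\psi$ lying under exactly $l$ boxes. Then $T|_l\models\varphi$ iff $T\models\varphi^{[l]}$. It follows that $\mathrm{md}(\varphi)\le l$ iff $T$ and $T|_l$ agree on $\varphi$ for every tree $T$. The same argument applies to the bounded unravelings of [9]. So $\ell(q)$ is also the optimal bound in the locality lemma [9, Lemma 1].

Call atoms $\xi,\eta$ of $\mathcal B$ *$s$-adjacent* if $A\equiv_sA'$ for some $A\models\xi$ and $A'\models\eta$.

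**Lemma 1.** *The atoms of $\mathcal B\cap\mathcal I_s$ are the disjunctions of the connected components of $X$ under $s$-adjacency.*

*Proof.* For $S\subseteq X$, the formula $\bigvee S$ has rank at most $s$ iff its class of models is closed under $\equiv_s$. This holds iff $S$ is closed under $s$-adjacency. ∎

## 3 Optimal locality via games

We first bound the depth that one more quantifier can add. Let $z$ be a leaf of a tree $T$. Write $T[A]$ for the result of attaching a model $A$ to $T$ by identifying its root with $z$. The point $z$ takes its valuation from $A$.

**Lemma 2.** *Let $s\ge n-1$, and let $z$ have level $L=2^{s-n+1}$. If $A\equiv_sA'$, then $T[A]$ and $T[A']$ agree on $\mathcal I_{s+1}$.*

*Proof.* Let $G$ be the disjoint union of $T[A]$ and $T[A']$, with roots $w$ and $w'$. Modal truth is preserved by disjoint unions, so it suffices to show $(G,w)\equiv_{s+1}(G,w')$. Call the points of the two copies of $T$ *outer*, including the copies of $z$. Call the other points *inner*. Each outer point has a *twin* in the other copy, with the same valuation.

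Suppose Spoiler's first move is outer. Duplicator always answers an outer point by its twin. For inner points she runs two $s$-round games: $A$ on the left against $A'$ on the right, and $A'$ on the left against $A$ on the right. Each receives at most $s$ moves. Every edge lies within a copy of $T$, within $A$, or within $A'$, so she wins.

Suppose the first move is inner. Duplicator answers with the same point. The incidence graph of $T$, whose vertices are the points and edges of $T$, is connected and acyclic. Let $v_0,\dots,v_{2L}$ be its path from the root to $z$. Thus $v_i$ is a point for even $i$ and an edge for odd $i$. For an outer point $u$, let $\pi(u)$ be the index of the path vertex nearest to $u$ in its copy of $T$. For an inner point, put $\pi(u)=2L+1$.

For the next $s-n+1$ rounds, Duplicator maintains integers $\lambda<\mu$ such that each pebbled pair consists either of twins with $\pi\le\lambda$ or of identical points with $\pi\ge\mu$. Initially $\lambda=0$ and $\mu=2L+1$. If Spoiler picks $u$ with $\lambda<\pi(u)<\mu$, she first moves the nearer of $\lambda,\mu$ to $\pi(u)$. She then answers as the invariant requires. Each round leaves at least half of $\mu-\lambda$, so after these rounds $\mu-\lambda\ge(2L+1)/L>2$.

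Let $i$ be the odd number among $\lambda+1,\lambda+2$. Both $i$ and at least one of $i\pm1$ lie strictly between $\lambda$ and $\mu$. The edge $v_i$ has one point with $\pi=i-1$, one with $\pi=i+1$, and $n-1$ with $\pi=i$. Hence, on either side of the game, each copy of $v_i$ has at least $n$ unpebbled points.

Let $\sigma$ exchange every point with $\pi\le i$ with its twin, and fix all other points. This involution extends the current position and preserves valuations. Apart from the two copies of $v_i$, every edge has $\pi\le i$ at all of its points or at none of them, so $\sigma$ maps it to an edge. Duplicator plays $\sigma$ for the remaining $n-1$ rounds. Neither copy of $v_i$ becomes fully pebbled on either side, so she wins. ∎

**Proposition 1.** *We have $\ell(q)=0$ for $q<n$. For $q\ge s\ge n-1$,*
$$\ell(q)\le\ell(s)+2^{q-n+1}-2^{s-n+1}.$$

*Proof.* Every edge of a tree has $n+1$ distinct points. By copying moves, a tree is therefore $\equiv_{n-1}$-equivalent to the model obtained by erasing its edges. Remark 1 gives the first claim.

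For the second, it suffices to treat $q=s+1$ and sum. Let $\varphi\in\mathcal I_{s+1}$, $d=\mathrm{md}(\varphi)$ and $r=\ell(s)$. Take $T,z,L$ as in Lemma 2. By induction on formulas, the truth of $\varphi$ in $T[A]$ depends only on the $\mathcal D_d$-atom of $A$. By Lemma 2, $s$-adjacent atoms give the same truth value. By Lemma 1, the value depends only on the atom of $A$ in $\mathcal D_d\cap\mathcal I_s$, which is a subalgebra of $\mathcal D_r$.

Thus, in any tree, we can replace the subtree $A$ at a point of level $L$ by $A|_r$ without affecting $\varphi$. Doing this at each such point in turn cuts the tree at level $L+r$. Hence $\mathrm{md}(\varphi)\le L+r$. ∎

The matching examples formalize the quiz story.

**Lemma 3.** *Let $\chi_1,\dots,\chi_n\in\mathcal I_s$ be satisfiable and pairwise inconsistent, with $\chi_1$ propositional. Put $g=\max(n,s+2)$. For all $q\ge g$,*
$$\ell(q)\ge2^{q-n+1}-2^{g-n+1}+1.$$

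*Proof.* Define
$$\gamma_0=\top,\qquad\gamma_{j+1}=\Box(\chi_1\wedge\gamma_j)\wedge\Box\chi_2\wedge\dots\wedge\Box\chi_n.$$
Call a point *good* if it satisfies $\gamma_1$. By the pigeonhole principle, this means that each of its successor tuples has exactly one entry satisfying each $\chi_a$. Write $\chi_a(y)$ for a FOL equivalent of least rank. Then goodness is expressed by
$$\alpha_g(x)=\bigwedge_{i<i'}\forall y_i\forall y_{i'}\Big(\big(\exists(y_m)_{m\ne i,i'}\,Rxy_1\dots y_n\big)\to\bigvee_{a\ne a'}\big(\chi_a(y_i)\wedge\chi_{a'}(y_{i'})\big)\Big),$$
which has rank at most $2+\max(n-2,s)=g$.

Let $E(x,y)$ say that $y$ satisfies $\chi_1$ and occurs in a successor tuple of $x$. Since $\chi_1$ is propositional, this needs rank only $n-1$. A point satisfies $\gamma_{j+1}$ iff it is good and all its $E$-successors satisfy $\gamma_j$. So $\gamma_j$ says that every point reachable in fewer than $j$ $E$-steps is good.

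Put $\delta_0=E$ and
$$\delta_{i+1}(x,y)=\delta_i(x,y)\vee\exists z\,(\delta_i(x,z)\wedge\delta_i(z,y)).$$
Then $\delta_i$ has rank $n-1+i$ and asserts an $E$-path of length between $1$ and $2^i$. For $q\ge g$, put
$$\alpha_{q+1}(x)=\alpha_q(x)\wedge\forall y\,(\delta_{q-n+1}(x,y)\to\alpha_q(y)).$$
If $\alpha_q$ expresses $\gamma_j$ with $j\ge1$, then $\alpha_{q+1}$ expresses $\gamma_{j+2^{q-n+1}}$. By induction, $\alpha_q$ has rank at most $q$ and expresses $\gamma_j$ for $j=1+2^{q-n+1}-2^{g-n+1}$.

It remains to show $\mathrm{md}(\gamma_j)\ge j$. Take disjoint models of $\chi_2,\dots,\chi_n$ with roots $u_2,\dots,u_n$. Add $\chi_1$-points $w_0,\dots,w_{j-1}$ and edges $(w_i,w_{i+1},u_2,\dots,u_n)$ for $i<j-1$. Then $\gamma_j$ holds at $w_0$. Adding the edge $(w_{j-1},\dots,w_{j-1})$ makes it false there, but affects no formula of depth less than $j$ at $w_0$. ∎

If $2^k\ge n$, we can take the $\chi_a$ to describe distinct valuations. Otherwise the upper bound is already missed at rank $n+1$.

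**Lemma 4.** *If $2^k<n$, then $\ell(n+1)=1$.*

*Proof.* The formula $\Diamond\top$ gives $\ell(n+1)\ge1$. Let $\varphi\in\mathcal I_{n+1}$, choose $r$ with $\varphi\in F(\mathcal D_r)$, and fix the root valuation. The truth of $\varphi$ is then a function $\varphi(H)$ of the family $H$ of sets of $\mathcal D_r$-atoms shown by the root's successor tuples. We claim that it is unchanged by either of these operations:

1. adding to $H$ a superset, of size at most $n$, of one of its members;
2. adding $S\setminus\{\eta\}$, where $S\in H$ contains distinct atoms $\xi,\eta$ with the same valuation.

The first preserves the profile. For the second, realize $H\setminus\{S\}$ by a fan of trees. Form $M$ by giving its root two more successor tuples
$$(\bar u,a,b)\quad\text{and}\quad(\bar u,b',a').$$
Here the $n-2$ points $\bar u$ and the points $a,a',b,b'$ are roots of disjoint new trees. The points $a,a'$ satisfy $\xi$, the points $b,b'$ satisfy $\eta$, and $\bar u$ lists the atoms of $S\setminus\{\xi,\eta\}$, padded with $\xi$. Obtain $M'$ by replacing these two tuples with $(\bar u,a,a')$ and $(\bar u,b',b)$.

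Each of the transpositions $(b\ a')$ and $(a\ b')$ preserves valuations and maps the root's successor tuples in $M$ onto those in $M'$. Duplicator copies Spoiler's first move. For one of the transpositions, that move lies outside both trees whose roots are exchanged. She plays this transposition for $n$ more rounds. The only edges it can fail to preserve lie inside those two trees, and each needs $n+1$ new pebbles. Hence $M\equiv_{n+1}M'$.

The root of $M'$ has a tuple showing $S\setminus\{\eta\}$. So the construction produces the same family of shown sets whether we start from $H$ or from $H\cup\{S\setminus\{\eta\}\}$. This proves the claim.

Let $H^*$ consist of all sets $Y$ of at most $n$ atoms such that, for some $S\in H$, every valuation occurring in $S$ occurs in $Y$. The two operations stay within $H^*$, and they allow us to add any such $Y$. Indeed, first shrink $S$ by (2) to one atom per valuation. The result has at most $2^k<n$ elements, so (1) followed by (2) exchanges any of its atoms for another with the same valuation. In this way we reach a subset of $Y$, and then $Y$ by (1).

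Thus $\varphi(H)=\varphi(H^*)$. Since $H^*$ is determined by the $\mathcal D_1$-atom of the root, $\varphi\in\mathcal D_1$. ∎

We can now state the main theorem of this section.

**Theorem 1.** *For $q\ge n$,*
$$\ell(q)\le2^{q-n+1}-1.$$
*Equality holds at $q=n$. For each $q>n$, equality holds iff $2^k\ge n$.*

*Proof.* The inequality is Proposition 1 with $s=n-1$, and $\Diamond\top$ gives equality at $q=n$. If $2^k\ge n$, Lemma 3 with $s=0$ and $g=n$ gives equality for all $q\ge n$. If $2^k<n$, Lemma 4 and Proposition 1 with $s=n+1$ give $\ell(q)\le2^{q-n+1}-3$ for $q>n$. ∎

*Remark 2.* Equality also holds for infinite $\Phi$, since each formula uses finitely many letters. As $n\le2^{n-1}$, we have $\ell(q)<\lceil(2^q-1)/n\rceil$ for all $q\ge1$. With enough letters, the value conjectured in [9] is too large by exactly one for $n=2$. In general its ratio to the optimum tends to $2^{n-1}/n$ as $q$ grows.

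## 4 The threshold

When there are fewer than $n$ kinds of points, every tuple has spare positions. We use them to make Spoiler spend moves before he can inspect the next level.

**Lemma 5.** *Let $\mathcal B$ have $b$ atoms and let $s\ge0$. If $\varphi\in F(\mathcal B)$ and $\mathrm{qr}(\varphi)\le s+\max(0,n-b)$, then $\varphi\in F(\mathcal B\cap\mathcal I_s)$.*

*Proof.* Fix the root valuation. Components and adjacency refer to $s$-adjacency on the atoms of $\mathcal B$. By Lemma 1, we must show that the truth of $\varphi$ is determined by the formulas $\Diamond\bigvee Y$, where $Y$ is a union of components.

*Case $b\ge n$.* Here $\mathrm{qr}(\varphi)\le s$. The truth of $\varphi$ depends only on the tuples of atoms realized by the root's successor tuples, so we may compute it in any fan realizing them. Replacing the model at one entry by an $\equiv_s$-equivalent model gives an $\equiv_s$-equivalent fan. We can therefore change the atom at one entry to an adjacent atom, and hence to any atom in its component.

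Let $\rho$ map each atom to a fixed representative of its component, and apply $\rho$ to all entries. This preserves the truth value of $\varphi$. The new profile contains $S$ iff the original root satisfies $\Diamond\bigvee\rho^{-1}(S)$, and $\rho^{-1}(S)$ is a union of components.

*Case $b<n$.* Every upward closed family $U$ of nonempty sets of atoms is a profile. Write $\varphi(U)$ for the corresponding truth value. Let $U^\circ$ be the upward closure of those members of $U$ that are unions of components. It suffices to prove $\varphi(U)=\varphi(U^\circ)$.

Suppose $U\ne U^\circ$, and take $S$ minimal in $U\setminus U^\circ$. As $U^\circ$ is upward closed, $S$ is also minimal in $U$. So $U'=U\setminus\{S\}$ is upward closed, and $(U')^\circ=U^\circ$. By induction on $|U|$, it remains to prove $\varphi(U)=\varphi(U')$.

Since $S$ is not a union of components, there are atoms $\xi\in S$ and $\eta\notin S$ with models $A^0\models\xi$ and $A^1\models\eta$ such that $A^0\equiv_sA^1$. Put $m=n-|S|$, so $m\ge n-b+1$. Take disjoint copies of:

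- a fan with root $w$, the fixed valuation, and profile $U'$;
- one model of each atom in $S$, with roots listed as $\bar u$;
- models $A_i^e\cong A^e$ with roots $a_i^e$, for $1\le i\le m$ and $e\in\{0,1\}$.

For $e\in\{0,1\}$, form $M_e$, with root $w$, by adding all edges
$$(w,\bar u,a_1^{e_1},\dots,a_m^{e_m})\qquad\text{with }e_1+\dots+e_m\equiv e\pmod2.$$
A new successor tuple shows $S$ if all $e_i$ are zero, and otherwise shows $S\cup\{\eta\}\in U'$. Thus $M_0$ has profile $U$ and $M_1$ has profile $U'$.

We claim that $M_0\equiv_{s+m-1}M_1$. Duplicator copies the first $m-1$ moves. Some block $A_i^0\cup A_i^1$ is then still unpebbled. For the last $s$ rounds she keeps copying outside this block. Inside it she runs two winning strategies: $A_i^0$ in $M_0$ against $A_i^1$ in $M_1$, and $A_i^1$ in $M_0$ against $A_i^0$ in $M_1$.

These strategies match roots only with roots. A fully pebbled new edge is therefore matched with the tuple in which just $e_i$ is flipped, and this is an edge of the other model. Every other edge avoids the block or lies within one of its halves, so it is preserved too. This proves the claim. Since $s+m-1\ge s+n-b\ge\mathrm{qr}(\varphi)$, we get $\varphi(U)=\varphi(U')$. ∎

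For $r\ge1$, let $q_r$ be the least $q$ with $\ell(q)\ge r$. The formula $\Diamond^r\top$ has depth $r$, so Proposition 1 and the standard translation give $n\le q_r\le rn$.

**Proposition 2.** *For $r\ge1$, we have $q_{r+1}-q_r\ge n-\min(t_r,N(q_{r+1}))$.*

*Proof.* Put $q=q_{r+1}$. If $\psi\in\mathcal I_q$ has depth $d\ge2$, Lemma 5 with $s=q$ gives $\psi\in F(\mathcal D_{d-1}\cap\mathcal I_q)$. Hence $\mathcal I_q$ also contains a formula of depth exactly $d-1$. Repeating if necessary, we find $\varphi\in\mathcal I_q$ of depth exactly $r+1$, and $\varphi\in F(\mathcal B)$ for $\mathcal B=\mathcal D_r\cap\mathcal I_q$.

The algebra $\mathcal B$ has $b\le\min(t_r,N(q))$ atoms. If $b\ge n$, there is nothing to prove. Otherwise, Lemma 5 with $s=q-n+b$ gives $\varphi\in F(\mathcal B\cap\mathcal I_s)$. As $\varphi\notin F(\mathcal D_{r-1})$, the algebra $\mathcal I_s$ contains a formula of depth $r$. Thus $q_r\le q-n+b$. ∎

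Summing these inequalities gives a lower bound for every individual formula.

**Theorem 2.** *Every formula $\varphi$ with $\mathrm{md}(\varphi)=d\ge1$ satisfies*
$$dn-(t_1+\dots+t_{d-1})\le\mathrm{qr}(\varphi)\le dn.$$
*The subtracted term is bounded by a function of $k$ and $d$ alone.*

*Proof.* We have $\mathrm{qr}(\varphi)\ge q_d\ge n+\sum_{r=1}^{d-1}(n-t_r)$. The standard translation gives the upper bound, and (1) gives the last claim. ∎

For the rest of the section assume $2^k<n$. Let $h\ge1$ be least with $t_h\ge n$, and put $\tau=t_1+\dots+t_{h-1}$. By (1), $t_{r+1}\ge2t_r$ whenever $t_r<n$. So $h$ exists, and
$$t_1+\dots+t_{h-2}<n,\qquad\tau<2n.\tag{2}$$

**Definition 3.** The *critical rank* $c$ is the least $q$ with $N(q)\ge n$.

Thus $c$ is the first rank at which invariant FOL formulas distinguish $n$ kinds of points. Since $\mathcal D_h\subseteq\mathcal I_{hn}$ and $\mathcal I_{n-1}=\mathcal D_0$, we have $n\le c\le hn$. To use Lemma 3, we need one of the kinds to be propositional. Four more quantifiers suffice.

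**Lemma 6.** *There are satisfiable, pairwise inconsistent $\chi_1,\dots,\chi_n\in\mathcal I_{c+4}$ with $\chi_1$ a letter.*

*Proof.* Group the atoms of $\mathcal I_c$ into $n$ nonempty classes. Call their disjunctions $\xi_1,\dots,\xi_n$ *colors*, so that every point has exactly one color. Put
$$\theta_j=\bigwedge_{i\ne j}\Box\xi_i.$$
This fails iff some successor tuple has at most $n-2$ colors other than $\xi_j$.

A tuple has this property iff some set $J$ of at most four positions carries at most $|J|-2$ colors other than $\xi_j$. Indeed, given $J$, the other positions add at most $n-|J|$ colors. Conversely, mark one position for each color other than $\xi_j$ that occurs. At least two positions are unmarked. Let $J$ consist of two of them, together with the marked positions of their colors, if any.

Hence $\neg\theta_j$ is equivalent to a finite disjunction of formulas
$$\exists(y_i)_{i\in J}\Big(\bigwedge_{i\in J}\xi_{f(i)}(y_i)\wedge\exists(y_i)_{i\notin J}\,Rxy_1\dots y_n\Big),\qquad|J|\le4.$$
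So $\mathrm{qr}(\theta_j)\le\max(c+4,n)=c+4$.

Choose $p\in\Phi$. Put $\chi_1=p$ and $\chi_j=\neg p\wedge\theta_j\wedge\neg\theta_1$ for $2\le j\le n$. These are pairwise inconsistent, because $\theta_j\wedge\theta_{j'}$ implies $\theta_1$ when $j\ne j'$. For $j\ge2$, the formula $\chi_j$ holds in a fan with a $\neg p$-root and a single successor tuple carrying exactly the colors other than $\xi_j$. ∎

The threshold theorem now follows.

**Theorem 3.** *Suppose $2^k<n$. Then $hn-\tau\le c\le hn$, and:*

1. *if $q<hn-\tau$, then $\lfloor q/n\rfloor\le\ell(q)\le\lceil q/n\rceil$;*
2. *if $q<c$, then $\ell(q)<h+2\sqrt n$;*
3. *if $q\ge c+7$, then $\ell(q)>2^{q-n}$, and more precisely*
$$2^{q-n+1}-2^{c-n+7}<\ell(q)<2^{q-n+1}-2^{c-n}+h+2\sqrt n.$$

*For fixed $k$ and $n\to\infty$, we have $h=\frac12\log^*n+O(1)$ and $c=\frac12n\log^*n+O(n)$, where $\log^*$ is the iterated binary logarithm.*

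*Proof.* Proposition 2 gives $q_h\ge hn-\tau$. If $q<hn-\tau$, then $\ell(q)\le h-1$, and so $N(q)\le t_{h-1}<n$. This proves $c\ge hn-\tau$.

*Part 1.* The lower bound follows from $q_r\le rn$. For the upper bound, suppose $r=\ell(q)\ge1$. Since $r\le h-1$, Theorem 2 and (2) give $q>(r-1)n$. Hence $r\le\lceil q/n\rceil$.

*Part 2.* We may assume $d=\ell(q)>h$. For $h<r\le d$ we have $q_r<c$, so $e_r=n-N(q_r)$ is positive. Proposition 2 gives $q_r-q_{r-1}\ge e_r$. In particular $q_{r-1}<q_r$, so $\mathcal I_{q_r}$ contains a formula of depth at least $r$ and $\mathcal I_{q_{r-1}}$ does not. The numbers $N(q_r)$ therefore increase strictly, and the $e_r$ are distinct positive integers. Consequently
$$\frac{(d-h)^2}{2}<\sum_{r=h+1}^de_r\le q_d-q_h<hn-(hn-\tau)<2n.$$

*Part 3.* For the lower bound, apply Lemma 3 to the formulas of Lemma 6, with $g=c+6$. Since $2^{c-n+7}\le2^{q-n}$, it implies $\ell(q)>2^{q-n}$. For the upper bound, apply Proposition 1 with $s=c-1$ and use part 2.

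*Asymptotics.* Let $r<h$ and $t=t_r$. Distinct families of $\lceil t/2\rceil$-element subsets of a $t$-element set have distinct upward closures. So (1) gives
$$2^{2^t/(t+1)}\le t_{r+1}\le2^{k+2^t}.$$
Put $f(x)=2^{2^x}$. Once $t_r$ exceeds a constant depending on $k$, we have $t_{r+1}/2\ge f(t_r/2)$ and $2t_{r+1}\le f(2t_r)$. Iterating gives $\log^*t_r=2r+O(1)$ for $r\le h$. The estimates now follow from $t_{h-1}<n\le t_h$ and $\tau<2n$. ∎

*Example 1.* Let $n=100$ and $k=1$. Then $t_0=2$, $t_1=10$ and $t_2>100$, so $h=2$ and $190\le c\le200$. By Theorem 2, $\ell(q)=1$ for $100\le q\le189$. By Theorem 3, $\ell(207)>2^{107}$. For $k=7$, Theorem 1 gives $\ell(189)=2^{90}-1$.

*Remark 3.* The delayed growth comes from requiring all arguments of the modality to be equal. The full polyadic language has an ordinary box for the first entries of successor tuples. With a single letter it can therefore say that $p$ holds everywhere within $2^{q-n+1}-1$ such steps. The doubling in Lemma 3 expresses this with rank $q$, for every $q\ge n$.

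## 5 Conclusion

With at least $\log_2n$ letters, the optimal bound in the van Benthem–Rosen theorem for $\mathsf{WAML}^n$ is $2^{q-n+1}-1$ for $q\ge n$. With fewer letters, but at least one, the bound stays small until invariant formulas can distinguish $n$ kinds of points. Seven ranks later it is already more than half of the general upper bound.

Two questions remain. First, we have located the critical rank only within an interval of length $\tau<2n$. Its exact value is open, and so is whether the term $2\sqrt n$ in Theorem 3 can be replaced by a constant. Second, our exponential examples use a letter to mark a path, so they do not determine whether the language without letters has an equally sharp threshold.
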